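\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\fL}{\mathfrak L}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nl}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Global Convergence of Fixed-Point Iterations and Deterministic Policy Gradient in Time-Inconsistent Control with Controlled Volatility}
\author{Claude}
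\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-stage iteration of Guo, Huang and Yu for control problems whose criterion depends on the initial time, on the initial state and, nonlinearly, on the expected terminal state. Their convergence theorem assumes that the best-response map is uniformly smooth and Lipschitz. We remove that assumption for bounded, uniformly elliptic models in which the control acts on the whole drift and on the volatility of one coordinate, such as a wealth process accompanied by any number of factors. If the Hamiltonian has a nondegenerate maximum, the iteration converges to an equilibrium on every horizon and from every initial policy, at the rate $C^k/\sqrt{k!}$. A mean-variance example attains this rate, and a second example shows that the iteration can cycle without nondegeneracy. When the generator is affine and the reward strongly concave in the action, we also prove global geometric convergence of the scheme that takes a single policy gradient step per critic update.
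\end{abstract}

\section{Introduction}
When preferences depend on the time and state from which a plan is judged, dynamic programming fails. The usual substitute for an optimal policy is an equilibrium of the game among the agent's successive selves \citep{Strotz}. For diffusions, equilibria are described by the equilibrium HJB equation of \cite{Yong} and the extended HJB system of \cite{BKM}.

\cite{GHY} proposed to compute them in two stages. Given auxiliary functions $(f,g)$, one solves an ordinary control problem with a modified reward and obtains a policy $\mu^{f,g}$. One then replaces $(f,g)$ by the expected reward and the expected terminal state under that policy. Their Theorem 4.2 states that the iterates converge to a fixed point, with a geometric rate in the proof. It underlies their algorithm DPG-FPI, which combines deterministic policy gradient with fixed-point iteration. Three issues remain.

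\begin{itemize}
\item \textbf{The hypothesis on the best response}: Assumption 4.1(iii) of \cite{GHY} requires three derivatives of $\mu^{f,g}$ to be bounded uniformly in $(f,g)$, and $(f,g)\mapsto\mu^{f,g}$ to be Lipschitz between $C^2$ norms. These are conditions on the solution of a nonlinear PDE, and they are checked there only on finite-dimensional families. Since $\mu^{f,g}$ involves derivatives of $f$ and $g$, they fail already in a simple mean-variance model (Remark \ref{rem:fail}).

\item \textbf{Controlled volatility with state-dependent preferences}: \cite{HYZ} prove exponential convergence of entropy-regularized policy iteration for general preferences, but with uncontrolled volatility. With controlled volatility, \cite{LP} obtain local well-posedness, and global well-posedness conditional on an a priori estimate. \cite{LMW} treat any uniformly elliptic controlled diffusion when rewards depend only on the initial time. They construct the equilibrium by what is, in that case, the two-stage iteration, with rate $C^k/k!$. Their Remark 3.1 notes that the reduction does not extend to dependence on the initial state. In that case, and for nonlinear expectations, the modified reward contains \emph{gradients} of solutions of nondivergence equations. Such gradients in general admit no bound independent of the regularity of the coefficients \citep{Safonov}.

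\item \textbf{The gradient step}: DPG-FPI does not solve the first stage. It takes one gradient step and then updates the critic. As \cite{Zhang} points out, convergence of this procedure to an equilibrium is open; that paper analyzes a different method, with entropy and uncontrolled volatility. Results on policy gradient for diffusions, such as \cite{RSZ}, \cite{ZL} and \cite{SS}, concern time-consistent problems.
\end{itemize}

\textbf{Our work}.\quad We allow all three sources of time-inconsistency, any horizon and any dimension $n$. The structural condition is that the control does not enter the covariances among the coordinates $2,\dots,n$. It may enter the whole drift, the variance of the first coordinate, and the covariances of that coordinate with all the others. This is the situation of a small investor whose state consists of wealth and market factors. The condition is void if $n=1$ or if only the drift is controlled. No smallness is assumed.

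Our main result is Theorem \ref{thm:main}. Under conditions on the data alone, the two-stage iteration has a unique fixed point, which is an equilibrium. The iterates approach it from every initial policy at the rate $C^k/\sqrt{k!}$ in local Sobolev norms, and at a fixed power of this rate in the $C^{1,2}$ norm used by \cite{GHY}. The convergence is stable under errors in the first stage. For the Sobolev rate it is enough that the Hamiltonian be nondegenerate at the equilibrium, so the intermediate policies may be discontinuous. This covers constrained mean-variance portfolio selection with stochastic factors (Proposition \ref{prop:MV}), where the rate is optimal up to the value of $C$ (Proposition \ref{prop:sharp}).

Theorem \ref{thm:dpg} addresses the third issue. If the generator is affine and the reward strongly concave in the action, the nonparametric form of DPG-FPI converges globally at a geometric rate. The step sizes of the actor and the critic need not be related.

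The proofs rest on two linear estimates that are independent of the regularity of the policy. They come from the observation that, under the structural condition, the derivative of a solution in the first coordinate satisfies an equation in divergence form. In one space dimension this device is due to \cite{Kruzhkov}; see \cite{DK} for related partial regularity results. The order of the argument, with a policy-independent H\"older bound followed by regularity for the Bellman equation, is that of \cite{LMW}. Weighting the gradient step by the state distribution of the limiting policy is familiar from policy mirror descent \citep{Lan}.

Our hypotheses and those of \cite{GHY} are not nested. Their statement allows degenerate and linearly growing coefficients and control of every volatility. We need bounded coefficients, uniform ellipticity and the structural condition, so their tracking example is not covered.

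Section \ref{sec:model} sets up the problem, and Section \ref{sec:est} proves the uniform estimates. Sections \ref{sec:fpi} and \ref{sec:dpg} treat the fixed-point iteration and the gradient scheme. Section \ref{sec:ex} contains the application and the examples.

\paragraph{Notations.} Let $Q=[0,T]\times\R^n$ and $D=\partial_x$. For a function $u$ on $Q$, $\|u\|_{(0)}$ is the supremum norm. For $\alpha\in(0,1)$, $\|u\|_{(\alpha)}$ is the $\alpha$-H\"older norm for the distance $|t-t'|^{1/2}+|x-x'|$. For $\alpha\in[0,1)$ set
\[
\|u\|_{(1+\alpha)}=\|u\|_{(\alpha)}+\|Du\|_{(\alpha)},\qquad
\|u\|_{(2+\alpha)}=\|u\|_{(1+\alpha)}+\|\partial_tu\|_{(\alpha)}+\|D^2u\|_{(\alpha)}.
\]
For $\lambda\ge0$ we use the uniformly local norms
\begin{gather*}
\nl{u}_\lambda^2=\sup_{x_0\in\R^n}\int_0^T\!\!\int_{B_1(x_0)}e^{2\lambda(t-T)}|u|^2\,dx\,dt,\\
\nl{u}_{1,\lambda}=\nl{u}_\lambda+\nl{Du}_\lambda,\qquad
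\nl{u}_{2,\lambda}=\nl{u}_{1,\lambda}+\nl{\partial_tu}_\lambda+\nl{D^2u}_\lambda .
\end{gather*}
Note that $e^{-\lambda T}\nl{u}_0\le\nl{u}_\lambda\le\nl{u}_0$. The space $\cW$ consists of the $u$ with $\nl{u}_{2,0}<\infty$ (weak derivatives) and $u(T,\cdot)=0$. Constants $C$ depend only on the data and on any indicated parameters, and never on $k$ or $\lambda$.

\section{Problem Formulations}\label{sec:model}
\subsection{Classical Problem Formulation}
Let $\cA\subset\R^d$ be compact and convex. A \emph{policy} is a Borel map $\mu:Q\to\cA$. It is \emph{admissible} if $\|\mu\|_{(\epsilon)}<\infty$ for some $\epsilon\in(0,1)$. The state and the criterion are
\begin{gather}
dX_\ell=b(\ell,X_\ell,\mu(\ell,X_\ell))\,d\ell+\sigma(\ell,X_\ell,\mu(\ell,X_\ell))\,dW_\ell,\qquad X_t=x,\label{eq:X}\\
J(t,x;\mu)=f^\mu(t,x,t,x)+G(x,g^\mu(t,x)),\nonumber
\end{gather}
where $G=G(y,z)$ and, for reference variables $(s,y)\in Q$,
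\begin{equation}\label{eq:fg}
f^\mu(t,x,s,y)=\Ex_{t,x}\Big[\int_t^Tr(s,y,\ell,X_\ell,\mu(\ell,X_\ell))\,d\ell+F(s,y,X_T)\Big],\quad g^\mu(t,x)=\Ex_{t,x}[X_T].
\end{equation}
Write $\Sigma=\sigma\sigma^\top$ and $\cL^a=\partial_t+b(t,x,a)\cdot D+\frac12\Tr(\Sigma(t,x,a)D^2)$. Derivatives in $(s,y)$ are denoted by $\partial^\beta$. Set
\[
\bar r(t,x,a)=r(t,x,t,x,a),\qquad\Phi(x)=F(T,x,x)+G(x,x),\qquad w(x)=1+|x|^2 .
\]
A pair $(\varphi,\psi)$ is \emph{regular} if $\varphi$ is bounded and Lipschitz, and $\psi$ and its $x$-derivatives up to order three are bounded and continuous. The following assumption is in force throughout.

\begin{assumption}\label{ass:data}
\begin{itemize}
\item[(i)] $b$ and $\sigma$ are bounded and Lipschitz in $(t,x,a)$, and $\Sigma\ge\nu I$ for some $\nu\in(0,1]$.
\item[(ii)] $\Sigma_{ij}$ does not depend on $a$ when $i\ge2$ and $j\ge2$.
\item[(iii)] The pairs $(r/w,F/w)$ and $(\partial^\beta r,\partial^\beta F)$, $1\le|\beta|\le n+4$, are regular.
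\item[(iv)] $\bar r$, $\partial_yG$ and the second derivatives of $G$ are bounded and Lipschitz. The function $\Phi\in C^3$ has bounded derivatives of orders one to three.
\end{itemize}
\end{assumption}

For admissible policies and their concatenations in time, \eqref{eq:X} has a weak solution that is unique in law \citep{SV}.

\begin{definition}
An admissible policy $\mu^*$ is an equilibrium if
\[
\liminf_{h\downarrow0}h^{-1}\big(J(t,x;\mu^*)-J(t,x;\mu_h)\big)\ge0
\]
for all $t<T$, $x\in\R^n$ and admissible $\mu$. Here $\mu_h$ equals $\mu$ before time $t+h$ and $\mu^*$ afterwards.
\end{definition}

\subsection{The Two-Stage Iteration}
Given $(f,g)$, the modified reward of \cite{GHY} is
\begin{equation}\label{eq:rtilde}
\tilde r=\bar r+(\cL^af)\big|_{(s,y)=(t,x)}+\partial_zG(x,g)\cdot\cL^ag-\cL^a\big[f(t,x,t,x)+G(x,g(t,x))\big],
\end{equation}
where in the second term $\cL^a$ acts with $(s,y)$ frozen. Put $\Psi=f(t,x,s,y)+G(y,g(t,x))$. By the chain rule,
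\begin{equation}\label{eq:rq}
\tilde r(t,x,a)=\bar r(t,x,a)-q^0-b(t,x,a)\cdot q^1-\tfrac12\Tr\big(\Sigma(t,x,a)q^2\big).
\end{equation}
Here $q=q^{f,g}=(q^0,q^1,q^2)$ is the function on $Q$ obtained by setting $(s,y)=(t,x)$ in
\begin{equation}\label{eq:q}
q^0=\partial_s\Psi,\qquad q^1=\partial_y\Psi,\qquad
q^2=\partial_{yy}\Psi+\partial_{xy}\Psi+(\partial_{xy}\Psi)^\top+Dg^\top\,\partial_{zz}G(y,g)\,Dg .
\end{equation}
Only one $x$-derivative of $(f,g)$ appears. We take \eqref{eq:rq} as the definition of $\tilde r=\tilde r^q$. The first stage is the Bellman equation
\begin{equation}\label{eq:bellman}
\max_{a\in\cA}A^q(t,x,a)=0,\qquad A^q:=\cL^aV^q+\tilde r^q,\qquad V^q(T,\cdot)=\Phi .
\end{equation}
We can write $A^q=\partial_tV^q-q^0+H(t,x,\xi^q,a)$, where
\[
\xi^q=(DV^q-q^1,\ D^2V^q-q^2),\qquad H(t,x,\xi,a)=\bar r+b\cdot\xi^1+\tfrac12\Tr(\Sigma\xi^2).
\]

\begin{definition}
A policy $\mu$ is a best response to $q$ if $A^q(t,x,\mu(t,x))=0$ on $Q$. We call $q$ $\kappa$-nondegenerate, with $\kappa>0$, if it has a best response $\mu$ such that
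\[
A^q(t,x,a)\le-\kappa|a-\mu(t,x)|^2\quad\text{on }Q\times\cA .
\]
Write $q[\mu]=q^{f^\mu,g^\mu}$. A fixed point is a policy $\mu$ that is a best response to $q[\mu]$. It is nondegenerate if $q[\mu]$ is $\kappa$-nondegenerate for some $\kappa>0$.
\end{definition}

The iteration of \cite{GHY} reads
\begin{equation}\label{eq:iter}
(f_k,g_k)=(f^{\mu_{k-1}},g^{\mu_{k-1}}),\qquad \mu_k\text{ is a best response to }q^{f_k,g_k},\qquad k\ge1 .
\end{equation}
An initial guess $(f_0,g_0)$ enters only through its best response $\mu_0$, so we let $\mu_0$ be any policy. The next section shows that \eqref{eq:iter} is always well defined.

\section{Estimating the Two Stages Uniformly over Policies}\label{sec:est}
Let $\fL$ be the class of operators $L=\partial_t+\frac12\Tr(SD^2)+B\cdot D+c$ with Borel coefficients such that
\[
S=S^\top\ge\nu I,\qquad|S|+|B|+|c|\le K,\qquad S_{ij}\text{ is $K$-Lipschitz in $(t,x)$ for }i,j\ge2 .
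\]
The first row and column of $S$ need only be measurable. We fix $K$ so that $\cL^\mu$ and $u\mapsto w^{-1}\cL^\mu(wu)$ belong to $\fL$ for every policy $\mu$. Three classical results will be used.

\begin{itemize}
\item[(F1)] \emph{Schauder theory} (\citealt[Ch.~IV]{LSU}; for the lower bound see \citealt{MPZ}). Suppose the coefficients of $L\in\fL$ are bounded by $R$ in $\|\cdot\|_{(\epsilon)}$. Then $Lu+\varphi=0$, $u(T)=\psi$ has a solution with $\|u\|_{(2+\epsilon)}\le C_{R,\epsilon}(\|\varphi\|_{(\epsilon)}+\|\psi\|_{(2+\epsilon)})$. Classical solutions of polynomial growth are unique. If $c=0$, the transition density $p(t,x;\ell,z)$ lies between two kernels of the form $C'(\ell-t)^{-n/2}e^{-C''|x-z|^2/(\ell-t)}$. The upper bound also holds for $(\ell-t)^{1/2}|Dp|$ and $(\ell-t)(|D^2p|+|\partial_tp|)$.

\item[(F2)] \emph{The De Giorgi--Nash--Moser theorem} \citep{AS}. Let $\tilde S$ be measurable, not necessarily symmetric, with $|\tilde S|\le2K$ and $\zeta\cdot\tilde S\zeta\ge\nu|\zeta|^2$. Let $v$ be a bounded weak solution of $2\partial_tv+\operatorname{div}(\tilde SDv)=\operatorname{div}\mathbf h$ on $(0,\infty)\times\R^n$. Then $\|v\|_{(\alpha_0)}\le C(\|v\|_{(0)}+\|\mathbf h\|_{(0)})$ on that set, where $\alpha_0\in(0,1)$ and $C$ depend only on $n,\nu,K$.

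\item[(F3)] \emph{The Evans--Krylov theorem with H\"older data} (\citealt{Wang}; \citealt[Ch.~XIV]{Lieberman}). There is $\alpha_1\in(0,1)$ such that the following holds for $0<\alpha\le\alpha_1$. If $\varphi$ is continuous and $\sup_a\|\varphi(\cdot,\cdot,a)\|_{(\alpha)}\le M$, then $\max_a\{\cL^au+\varphi\}=0$, $u(T)=0$ has a unique bounded classical solution, and $\|u\|_{(2+\alpha)}\le C_\alpha M$.\footnote{The estimate up to $t=T$ reduces to the interior one. Let $u_0$ solve $\partial_tu_0-\Delta u_0=-\max_a\varphi(T,\cdot,a)$ on $[T,T+1]$ with $u_0(T)=0$. Freeze $b,\Sigma,\varphi$ after time $T$, and subtract from $\varphi$ there the function $\max_a\{\cL^au_0+\varphi\}$, which is $\alpha$-H\"older and vanishes at $T$. Then $u_0$ solves the prolonged equation on $[T,T+1]$, and $u$ is the restriction of the viscosity solution with terminal value $u_0(T+1)$.}
\end{itemize}

From now on $\alpha=\min\{\alpha_0,\alpha_1,1/2\}$. In the next two proofs, subscripts on $u$ and $v$ denote spatial derivatives. We also write $L^0=\partial_t+\frac12\Tr(S^0D^2)$ with $S^0=\operatorname{diag}(1,(S_{ij})_{i,j\ge2})$. This operator has Lipschitz coefficients, and
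\begin{equation}\label{eq:L0}
|L^0u-Lu|\le C(|Du_1|+|Du|+|u|).
\end{equation}

\begin{lemma}\label{lem:energy}
There are $\lambda_0\ge1$ and $C$ such that, for all $L\in\fL$, $u\in\cW$ and $\lambda\ge\lambda_0$,
\[
\sqrt\lambda\,\nl{u}_{1,\lambda}+\nl{u}_{2,\lambda}\le C\nl{Lu}_\lambda .
\]
\end{lemma}

\begin{proof}
Let $\lambda\ge1$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q,e^{2\lambda(t-T)}dx\,dt)$. Suppose first that $u$ is smooth, compactly supported in $x$, and zero at $T$. Put $N=\|Lu\|+\|Du\|+\|u\|$. Integration by parts gives
\begin{equation}\label{eq:time}
\langle\partial_tu,u_{ll}\rangle\ge\lambda\|u_l\|^2,\qquad-\langle\partial_tu,u\rangle\ge\lambda\|u\|^2 .
\end{equation}
Since $u_{ij}u_{ll}-u_{li}u_{lj}=\partial_i(u_ju_{ll})-\partial_l(u_ju_{li})$, every $K$-Lipschitz function $h$ satisfies
\begin{equation}\label{eq:swap}
|\langle hu_{ij},u_{ll}\rangle-\langle hu_{li},u_{lj}\rangle|\le C\|Du\|\,\|Du_l\| .
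\end{equation}

Multiply $\partial_tu+\frac12\Tr(SD^2u)$ by $u_{11}$. If $i=1$ or $j=1$, then $u_{ij}u_{11}=u_{1i}u_{1j}$ identically. Otherwise \eqref{eq:swap} applies with $h=S_{ij}$ and $l=1$. Hence
\[
\tfrac\nu2\|Du_1\|^2\le\tfrac12\langle SDu_1,Du_1\rangle\le CN\|Du_1\| .
\]
So $\|Du_1\|\le CN$, and \eqref{eq:L0} gives $\|L^0u\|\le CN$.

Now multiply $L^0u$ by $\Delta u$. All entries of $S^0$ are Lipschitz, so \eqref{eq:time} and \eqref{eq:swap} yield
\[
\lambda\|Du\|^2+\tfrac\nu2\|D^2u\|^2\le CN\|D^2u\| .
\]
Moreover $\lambda\|u\|\le\|\partial_tu\|\le C(N+\|D^2u\|)$. Altogether,
\[
\lambda\|u\|+\sqrt\lambda\|Du\|+\|D^2u\|+\|\partial_tu\|\le CN .
\]
By density this holds for every $u\in\cW$ with compact support in $x$.

For general $u\in\cW$, apply it to $\zeta(x-x_0)u$, where $\zeta\in C_c^\infty(B_2)$ equals one on $B_1$, and take the supremum over $x_0$. We obtain
$\sqrt\lambda\nl{u}_{1,\lambda}+\nl{u}_{2,\lambda}\le C(\nl{Lu}_\lambda+\nl{u}_{1,\lambda})$.
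The last term is absorbed for large $\lambda$.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $L\in\fL$, let $\varphi$ be bounded and Borel, and let $\psi\in C_b^2(\R^n)$. There is a unique $u\in\psi+\cW$ with $Lu+\varphi=0$ a.e., and
\[
\|u\|_{(1+\alpha_0)}\le C\big(\|\varphi\|_{(0)}+\|\psi\|_{(2)}\big).
\]
\end{lemma}

\begin{proof}
After subtracting $\psi$ we may assume $\psi=0$. Uniqueness follows from Lemma \ref{lem:energy}. It suffices to prove the estimate when $\varphi$ and the coefficients are smooth and $u$ is given by (F1). Indeed, mollification preserves $\fL$. Along a subsequence, the solutions of the mollified problems then converge locally uniformly with their gradients. By Lemma \ref{lem:energy}, their derivatives $\partial_t$ and $D^2$ converge weakly in $L^2_{\rm loc}$. Since the coefficients converge boundedly a.e., the limit solves the equation.

For $t>T$, extend $u$ by zero and freeze the coefficients. Put $M=\|\varphi\|_{(0)}+\|u\|_{(1)}$ and $v=u_1$.

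\emph{Step 1: the derivative in $x_1$.} The equation can be written as
\[
2\partial_tu+S_{11}v_1+2\sum_{j\ge2}S_{1j}v_j+\sum_{i,j\ge2}\partial_i(S_{ij}u_j)=h_1,\qquad|h_1|\le CM .
\]
Differentiate in $x_1$ in the sense of distributions. This gives $2\partial_tv+\operatorname{div}(\tilde SDv)=\operatorname{div}\mathbf h$, where $\mathbf h=(h_1,\dots,h_n)$ and, for $i,j\ge2$,
\[
\tilde S_{11}=S_{11},\quad\tilde S_{1j}=2S_{1j},\quad\tilde S_{i1}=0,\quad\tilde S_{ij}=S_{ij},\qquad h_i=-\sum_{l\ge2}(\partial_1S_{il})u_l .
\]
The symmetric part of $\tilde S$ is $S$, and $|\mathbf h|\le CM$. By (F2), $\|v\|_{(\alpha_0)}\le CM$.

Let $Q_R=[t_0,t_0+R^2]\times B_R(x_0)$ with $t_0\ge0$ and $R\le2\sqrt T$. Test the equation for $v$ with $\zeta^2(v-v(t_0,x_0))$, where the cutoff $\zeta$ equals one on $Q_R$ and vanishes on the lateral and terminal boundary of $Q_{2R}$. This gives the Caccioppoli inequality
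\[
\int_{Q_R}|Dv|^2\le\frac C{R^2}\int_{Q_{2R}}|v-v(t_0,x_0)|^2+CM^2R^{n+2}\le CM^2R^{n+2\alpha_0}.
\]
By \eqref{eq:L0} and the Cauchy--Schwarz inequality, $\phi:=-L^0u$ satisfies
\begin{equation}\label{eq:morrey}
\int_{Q_R}|\phi|\le CMR^{n+1+\alpha_0}.
\end{equation}

\emph{Step 2: the full gradient.} Let $p$ be the transition density of $L^0$, and set $R_j=2^{-j}\sqrt T$. Choose smooth $\chi_j\ge0$, supported in $[R_j^2/4,4R_j^2]$, with $|\chi_j'|\le CR_j^{-2}$ and $\sum_{j\ge0}\chi_j=1$ on $(0,T]$. Then $u=\sum_ju^{(j)}$, where
\[
u^{(j)}(t,x)=\int_t^T\!\!\int_{\R^n}\chi_j(\ell-t)\,p(t,x;\ell,z)\,\phi(\ell,z)\,dz\,d\ell .
\]
Cover $\R^n$ by a lattice of balls of radius $2R_j$, and use \eqref{eq:morrey} and the Gaussian bounds of (F1). We get
\[
|D^iu^{(j)}|\le CMR_j^{1+\alpha_0-i}\quad(i=0,1,2),\qquad|\partial_tu^{(j)}|\le CMR_j^{\alpha_0-1}.
\]
Consequently,
\begin{align*}
|Du(t,x)-Du(t,x')|&\le CM\sum_j\min\{R_j^{\alpha_0},|x-x'|R_j^{\alpha_0-1}\}\le CM|x-x'|^{\alpha_0},\\
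|u(t,x)-u(t',x)|&\le CM\sum_j\min\{R_j^{1+\alpha_0},|t-t'|R_j^{\alpha_0-1}\}\le CM|t-t'|^{(1+\alpha_0)/2}.
\end{align*}
By the first line, a difference quotient of $u$ with step $h$ differs from the corresponding derivative by at most $CMh^{\alpha_0}$. Taking $h=|t-t'|^{1/2}$ and using the second line gives $|Du(t,x)-Du(t',x)|\le CM|t-t'|^{\alpha_0/2}$. Thus $\|u\|_{(1+\alpha_0)}\le CM$.

Taking $h$ small and fixed gives $\|Du\|_{(0)}\le M/2+C\|u\|_{(0)}$. The maximum principle gives $\|u\|_{(0)}\le Te^{KT}\|\varphi\|_{(0)}$. Hence $M\le C\|\varphi\|_{(0)}$.
\end{proof}

We turn to the second stage. With a pair $(f,g)$ we associate the family $U$ of the following functions on $Q$:
\[
g_i-x_i,\qquad f(\cdot,\cdot,s,y)/w,\qquad\partial^\beta f(\cdot,\cdot,s,y)\qquad(1\le i\le n,\ 1\le|\beta|\le n+3,\ (s,y)\in Q).
\]
A norm of $U$ means the supremum of that norm over the family. In particular, $\|U-\bar U\|_{(2)}$ dominates, up to a constant, the weighted norm in which \cite{GHY} measure convergence.

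Write $U[\mu]$ for the family of $(f^\mu,g^\mu)$. For admissible $\mu$, by (F1) and It\^o's formula, each member solves
\begin{equation}\label{eq:eval}
L^\mu u+\varphi(t,x,\mu(t,x))=0,\qquad u(T)=\psi .
\end{equation}
Here $(\varphi,\psi)$ is $(b_i,0)$, $(r/w,F/w)$ or $(\partial^\beta r,\partial^\beta F)$, respectively. The operator $L^\mu$ is $w^{-1}\cL^\mu(w\,\cdot)$ in the second case and $\cL^\mu$ otherwise.

For a policy that is only Borel, we \emph{define} $U[\mu]$ by \eqref{eq:eval} and Lemma \ref{lem:grad}. The members indexed by $\beta$ are still the derivatives of $f^\mu$. Indeed, the solution operator of Lemma \ref{lem:grad} is linear and bounded, and by Assumption \ref{ass:data}(iii) the data are $C^{n+3}$ functions of $(s,y)$ in the norms of that lemma. The compactness argument in its proof also shows that $(f^\mu,g^\mu)$ is the limit of \eqref{eq:fg} along any sequence of admissible policies converging to $\mu$ a.e.

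\begin{lemma}\label{lem:second}
Let $\lambda\ge\lambda_0$.
\begin{itemize}
\item[(i)] Let $(f,g)$ and $(\bar f,\bar g)$ be convex combinations of pairs of the form $(f^\mu,g^\mu)$. Then
\[
\|U\|_{(1+\alpha)}+\|q^{f,g}\|_{(\alpha)}\le C,\qquad\nl{q^{f,g}-q^{\bar f,\bar g}}_\lambda\le C\nl{U-\bar U}_{1,\lambda}.
\]
\item[(ii)] If $\|\bar\mu\|_{(\alpha)}\le R$, then $\|U[\bar\mu]\|_{(2+\alpha)}\le C_R$, and every policy $\mu$ satisfies
\[
\sqrt\lambda\,\nl{U[\mu]-U[\bar\mu]}_{1,\lambda}+\nl{U[\mu]-U[\bar\mu]}_{2,\lambda}\le C_R\nl{\mu-\bar\mu}_\lambda .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Lemma \ref{lem:grad} bounds $U$. In particular, $\partial_sf$, $\partial_yf$, $\partial_{yy}f$ and $\partial_{xy}f$ are uniformly bounded, H\"older in $(t,x)$ and Lipschitz in $(s,y)$. With Assumption \ref{ass:data}(iv), this bounds $\|q^{f,g}\|_{(\alpha)}$.

Since $Dg$ and $D\bar g$ are bounded, the terms of \eqref{eq:q} that contain $G$ differ by at most $C(|g-\bar g|+|Dg-D\bar g|)$. Let $\phi$ be one of the four derivatives above, applied to $f-\bar f$. Sobolev's inequality in the variables $(s,y)\in(0,T)\times B_1(x_0)$ gives, for $x\in B_1(x_0)$,
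\[
|\phi(t,x,t,x)|^2\le C\sum_{|\beta|\le n+1}\int_0^T\!\!\int_{B_1(x_0)}|\partial^\beta\phi(t,x,s,y)|^2\,dy\,ds .
\]
Multiply by $e^{2\lambda(t-T)}$ and integrate over $(t,x)\in(0,T)\times B_1(x_0)$. By Fubini's theorem, the result is at most $C\nl{U-\bar U}_{1,\lambda}^2$.

(ii) The first bound is (F1). By this bound and \eqref{eq:eval}, corresponding members $u,\bar u$ of the two families satisfy $|L^\mu(u-\bar u)|\le C_R|\mu-\bar\mu|$. Apply Lemma \ref{lem:energy}.
\end{proof}

The next lemma deals with the first stage.

\begin{lemma}\label{lem:first}
Let $\|q\|_{(\alpha)},\|\bar q\|_{(\alpha)}\le R$ and $\lambda\ge\lambda_0$.
\begin{itemize}
\item[(i)] Equation \eqref{eq:bellman} has a unique classical solution with $V^q-\Phi$ bounded, and a best response exists. Moreover, $\|V^q-\Phi\|_{(2+\alpha)}+\|\xi^q\|_{(\alpha)}\le C_R$.
\item[(ii)] $\nl{V^q-V^{\bar q}}_{2,\lambda}+\nl{\xi^q-\xi^{\bar q}}_\lambda\le C\nl{q-\bar q}_\lambda$.
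\item[(iii)] If $\bar q$ is $\kappa$-nondegenerate, its best response $\bar\mu$ is unique and $\|\bar\mu\|_{(\alpha)}\le C_{R,\kappa}$. Every best response $\mu$ to $q$ satisfies $|\mu-\bar\mu|\le C_\kappa|\xi^q-\xi^{\bar q}|$ on $Q$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply (F3) to $V^q-\Phi$ with $\varphi=\tilde r^q+\cL^a\Phi$. A Borel maximizer exists because $A^q$ is continuous and $\cA$ is compact.

(ii) Let $\mu,\bar\mu$ be best responses to $q,\bar q$. The function $A^q-A^{\bar q}$ is nonnegative at $a=\mu$ and nonpositive at $a=\bar\mu$. Hence a convex combination of these two values, with a Borel weight $\vartheta(t,x)$, vanishes. The operator $L=\vartheta\cL^\mu+(1-\vartheta)\cL^{\bar\mu}$ belongs to $\fL$ by Assumption \ref{ass:data}(ii). It satisfies $|L(V^q-V^{\bar q})|\le C|q-\bar q|$, so Lemma \ref{lem:energy} applies.

(iii) Uniqueness is immediate. For $z,z'\in Q$ put $\bar a=\bar\mu(z)$, $\bar\xi=\xi^{\bar q}(z)$, $a=\mu(z')$ and $\xi=\xi^q(z')$. Then
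\begin{align*}
\kappa|a-\bar a|^2&\le H(z,\bar\xi,\bar a)-H(z,\bar\xi,a)+H(z',\xi,a)-H(z',\xi,\bar a)\\
&\le C_R|z-z'|+C|\xi-\bar\xi|\,|a-\bar a| .
\end{align*}
Thus $|a-\bar a|\le C_{R,\kappa}|z-z'|^{1/2}+C_\kappa|\xi-\bar\xi|$. Taking $q=\bar q$ gives the H\"older bound, since $\alpha\le1/2$. Taking $z=z'$ gives the last claim.
\end{proof}

\section{Reaching the Equilibrium via Fixed-Point Iterations}\label{sec:fpi}
The following condition involves only the data. It holds, for instance, if $b$ and $\Sigma$ are affine in $a$ and $\bar r$ is uniformly strongly concave in $a$.

\begin{assumption}\label{ass:gap}
For every $R>0$ there is $\kappa_R>0$ such that, for $(t,x)\in Q$ and $|\xi|\le R$, some $\hat a\in\cA$ satisfies $H(t,x,\xi,a)\le H(t,x,\xi,\hat a)-\kappa_R|a-\hat a|^2$ for all $a\in\cA$.
\end{assumption}

The basic estimate needs regularity and nondegeneracy of only one of the two policies compared.

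\begin{lemma}\label{lem:contr}
Let $\|\bar\mu\|_{(\alpha)}\le R$, and let $q[\bar\mu]$ be $\kappa$-nondegenerate with best response $\bar\mu'$. For every policy $\mu$, every best response $\mu'$ to $q[\mu]$ and every $\lambda\ge\lambda_0$,
\[
\nl{\mu'-\bar\mu'}_\lambda\le C_{R,\kappa}\,\lambda^{-1/2}\,\nl{\mu-\bar\mu}_\lambda .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:first}(iii) and (ii) give $\nl{\mu'-\bar\mu'}_\lambda\le C_\kappa\nl{q[\mu]-q[\bar\mu]}_\lambda$. Now apply both parts of Lemma \ref{lem:second}.
\end{proof}

We shall also use the interpolation inequality
\begin{equation}\label{eq:interp}
\|u\|_{(\alpha)}\le R\quad\Longrightarrow\quad\|u\|_{(0)}\le C_R\nl{u}_0^{\theta},\qquad\theta:=\frac{2\alpha}{n+2+2\alpha}.
\end{equation}
It holds because $|u(z)|=M$ forces $|u|\ge M/2$ within parabolic distance $c_RM^{1/\alpha}$ of $z$.

\begin{proposition}\label{prop:exist}
\begin{itemize}
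\item[(i)] An admissible fixed point $\mu^*$ is an equilibrium, and $J(\cdot,\cdot;\mu^*)=V^{q[\mu^*]}$.
\item[(ii)] Let $\kappa>0$, and let $\mathcal P$ be a nonempty set of policies that is closed under uniform limits. Suppose that, for each $\mu\in\mathcal P$, $q[\mu]$ is $\kappa$-nondegenerate and its best response lies in $\mathcal P$. Then $\mathcal P$ contains a nondegenerate fixed point.
\end{itemize}
\end{proposition}

\begin{proof}
(i) This is the verification argument of \cite{BKM}. Let $f,g,\tilde r,V,A$ correspond to $\mu^*$ and $q[\mu^*]$, and put $J^*=J(\cdot,\cdot;\mu^*)$. By (F1), $J^*$ is of class $C^{1,2}$, and it has polynomial growth. By \eqref{eq:rtilde},
\begin{equation}\label{eq:ver}
\cL^aJ^*+\tilde r=\bar r+(\cL^af)\big|_{(s,y)=(t,x)}+\partial_zG(x,g)\cdot\cL^ag .
\end{equation}
The right side vanishes at $a=\mu^*$. Thus $J^*$ and $V$ solve the same linear Cauchy problem. Hence $J^*=V$, and \eqref{eq:ver} equals $A(t,x,a)$.

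With $X$ controlled by $\mu$ on $[t,t+h]$, the Markov property gives
\begin{align*}
J(t,x;\mu_h)={}&\Ex_{t,x}\Big[\int_t^{t+h}r(t,x,\ell,X_\ell,\mu(\ell,X_\ell))\,d\ell+f(t+h,X_{t+h},t,x)\Big]\\
&+G\big(x,\Ex_{t,x}[g(t+h,X_{t+h})]\big).
\end{align*}
By It\^o's formula, $h^{-1}(J(t,x;\mu_h)-J^*(t,x))\to A(t,x,\mu(t,x))\le0$.

(ii) Run \eqref{eq:iter} from some $\mu_0\in\mathcal P$. By Lemmas \ref{lem:second}(i) and \ref{lem:first}(iii), there is $R$ with $\|\mu_k\|_{(\alpha)}\le R$ for all $k\ge1$. For a large fixed $\lambda$, Lemma \ref{lem:contr} gives
\[
\nl{\mu_{k+2}-\mu_{k+1}}_\lambda\le\tfrac12\nl{\mu_{k+1}-\mu_k}_\lambda,\qquad k\ge1 .
\]
By \eqref{eq:interp}, $\mu_k$ converges uniformly to a continuous $\mu^*\in\mathcal P$. The best response $\mu'$ to $q[\mu^*]$ is continuous, and $\nl{\mu'-\mu_{k+1}}_\lambda\le\frac12\nl{\mu^*-\mu_k}_\lambda\to0$. Hence $\mu'=\mu^*$.
\end{proof}

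For the iteration \eqref{eq:iter}, write $U_k=U[\mu_{k-1}]$ and $V_k=V^{q[\mu_{k-1}]}$. A star marks the objects attached to a fixed point $\mu^*$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:data} hold. Suppose that Assumption \ref{ass:gap} holds or, more generally, that a nondegenerate fixed point exists. Then there is exactly one fixed point $\mu^*$. It is an equilibrium, and $\|\mu^*\|_{(\alpha)}+\|U^*\|_{(2+\alpha)}<\infty$.

There is a constant $C$, depending only on the data and the nondegeneracy constant, such that the following hold for every policy $\mu_0$ and every choice of best responses.
\begin{itemize}
\item[(i)] For $k\ge1$,
\[
\nl{\mu_k-\mu^*}_0+\nl{U_k-U^*}_{2,0}+\nl{V_k-V^*}_{2,0}\le\omega_k:=\frac{C^k}{\sqrt{k!}}\,\nl{\mu_0-\mu^*}_0 .
\]
\item[(ii)] For $k\ge1$, $\|\mu_k-\mu^*\|_{(0)}+\|U_k-U^*\|_{(1)}+\|V_k-V^*\|_{(2)}\le C\omega_k^\theta$. Under Assumption \ref{ass:gap}, also $\|U_k-U^*\|_{(2)}\le C\omega_k^\theta$ for $k\ge2$.
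\item[(iii)] Suppose the first stage is solved inexactly, so that $\nl{\mu_k-\hat\mu_k}_0\le\varepsilon_k$ for some best response $\hat\mu_k$ to $q[\mu_{k-1}]$. Then, for every $\delta\in(0,1]$,
\[
\nl{\mu_k-\mu^*}_0\le e^{C/\delta^2}\Big(\delta^k\nl{\mu_0-\mu^*}_0+\sum_{j=1}^k\delta^{k-j}\varepsilon_j\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:second}(i) and \ref{lem:first}(i), $|\xi^{q[\mu]}|\le C$ for all policies $\mu$. Under Assumption \ref{ass:gap}, all the $q[\mu]$ are therefore $\kappa$-nondegenerate with the same $\kappa$, and Proposition \ref{prop:exist}(ii) applies to the set of all policies. So in either case there is a nondegenerate fixed point $\mu^*$. Lemmas \ref{lem:first}(iii) and \ref{lem:second}(ii) give the stated regularity. By Proposition \ref{prop:exist}(i), $\mu^*$ is an equilibrium.

We first prove (iii). Let $C_1$ be the constant of Lemma \ref{lem:contr} for $\bar\mu=\bar\mu'=\mu^*$. Put $\Lambda=\max\{\lambda_0,C_1^2\}$ and $\lambda=\Lambda/\delta^2$. Then
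\[
\nl{\mu_k-\mu^*}_\lambda\le\delta\nl{\mu_{k-1}-\mu^*}_\lambda+\varepsilon_k .
\]
Iterating and passing to the norm $\nl{\cdot}_0$ gives (iii), with prefactor $e^{\Lambda T/\delta^2}$.

For the exact iteration, take $\varepsilon_j=0$ and $\delta=k^{-1/2}$. Since $k^k\ge k!$,
\[
\nl{\mu_k-\mu^*}_0\le e^{\Lambda Tk}(k!)^{-1/2}\nl{\mu_0-\mu^*}_0 .
\]
Write $\xi_k=\xi^{q[\mu_{k-1}]}$. Lemmas \ref{lem:second} and \ref{lem:first}(ii), with $\lambda=\lambda_0$, give
\[
\nl{U_k-U^*}_{2,0}+\nl{V_k-V^*}_{2,0}+\nl{\xi_k-\xi^*}_0\le C\nl{\mu_{k-1}-\mu^*}_0 .
\]
After enlarging $C$, this proves (i).

The norms $\|U_k\|_{(1+\alpha)}$, $\|V_k-\Phi\|_{(2+\alpha)}$ and $\|\xi_k\|_{(\alpha)}$ are bounded uniformly in $k\ge1$, and $|\mu_k-\mu^*|\le C|\xi_k-\xi^*|$. So \eqref{eq:interp} gives the first part of (ii). Under Assumption \ref{ass:gap}, $\|\mu_k\|_{(\alpha)}\le C$ for $k\ge1$. Hence $\|U_k\|_{(2+\alpha)}\le C$ for $k\ge2$, and \eqref{eq:interp} gives the second part.

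Finally, any fixed point generates a constant sequence \eqref{eq:iter}, so it equals $\mu^*$ by (ii).
\end{proof}

\section{Reaching the Equilibrium via DPG-FPI}\label{sec:dpg}
We now replace the Bellman equation by one gradient step.

\begin{assumption}\label{ass:affine}
The functions $b$ and $\Sigma$ are affine in $a$, with bounded Lipschitz coefficients. The derivative $\partial_a\bar r$ is bounded and Lipschitz, and $a\mapsto\bar r(t,x,a)+\kappa|a|^2$ is concave for some $\kappa>0$.
\end{assumption}

This implies Assumption \ref{ass:gap}, so Theorem \ref{thm:main} provides an equilibrium $\mu^*$. Note that $\Sigma$, not $\sigma$, is affine: the agent chooses variance and covariances at a convex cost.

Fix an actor step $\eta>0$ and a critic step $\tau\in(0,1]$. Start from any admissible $\mu_0$, with $(f_0,g_0)=(f^{\mu_0},g^{\mu_0})$. In this section $U_k,q_k,\tilde r_k$ are attached to $(f_k,g_k)$, and $V_k$ solves the \emph{linear} problem
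\[
\cL^{\mu_k}V_k+\tilde r_k(\cdot,\mu_k)=0,\qquad V_k(T)=\Phi .
\]
Let $A_k=\cL^aV_k+\tilde r_k$ be the advantage rate and $\Pi$ the projection onto $\cA$. The scheme is
\begin{equation}\label{eq:dpg}
\begin{aligned}
\mu_{k+1}&=\Pi(\mu_k+\eta\Gamma_k),\qquad\Gamma_k=\partial_aA_k(\cdot,\mu_k)+e_k,\\
(f_{k+1},g_{k+1})&=(1-\tau)(f_k,g_k)+\tau(f^{\mu_{k+1}},g^{\mu_{k+1}}).
\end{aligned}
\end{equation}
The error $e_k$ is a bounded H\"older function with $\nl{e_k}_0\le\varepsilon_k$. By (F1) and induction, every $\mu_k$ is admissible, although its H\"older norm may grow with $k$.

Scheme \eqref{eq:dpg} is the function-space form of Algorithms 1--3 of \cite{GHY}, with one inner iteration and soft target updates. We do not analyze neural networks or sampling. They are represented only through $e_k$.

\begin{theorem}\label{thm:dpg}
Let Assumptions \ref{ass:data} and \ref{ass:affine} hold. There are $\eta_0,C>0$, depending only on the data, with the following property. Let $\eta\in(0,\eta_0]$, $\tau\in(0,1]$ and $\varrho=1-\min\{\kappa\eta/8,\tau/2\}$. For every admissible $\mu_0$ and all $k\ge0$,
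\[
\nl{\mu_k-\mu^*}_0^2+\frac\eta\tau\nl{U_k-U^*}_{1,0}^2\le C\Big(1+\frac\eta\tau\Big)\varrho^k+C\eta\sum_{j<k}\varrho^{k-1-j}\varepsilon_j^2 .
\]
Moreover, $\nl{V_k-V^*}_{2,0}\le C(\nl{\mu_k-\mu^*}_0+\nl{U_k-U^*}_{1,0})$.
\end{theorem}

\begin{proof}
The parameter $\lambda\ge\lambda_0$ is fixed only in Step 4. Put $\delta_k=\mu_k-\mu^*$, $d_k=\nl{U_k-U^*}_{1,\lambda}$ and $\Gamma^*=\partial_aA^*(\cdot,\mu^*)$. By Lemma \ref{lem:second}(i), $\nl{q_k-q^*}_\lambda\le Cd_k$.

\emph{Step 1: a weight.} Let $p^*$ be the transition density of $\cL^{\mu^*}$. For $x_0\in\R^n$ define
\[
\rho(t,z)=\int_{\R^n}e^{-|x-x_0|}p^*(0,x;t,z)\,dx,\qquad I_{x_0}(\phi)=\int_Qe^{2\lambda(t-T)}\rho\,\phi .
\]
The two-sided bound in (F1) gives $C^{-1}\le e^{|z-x_0|}\rho(t,z)\le C$. Hence
\begin{equation}\label{eq:equiv}
C^{-1}\nl{\phi}_\lambda^2\le\sup_{x_0}I_{x_0}(|\phi|^2)\le C\nl{\phi}_\lambda^2 .
\end{equation}
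Suppose that $v\in C^{1,2}(Q)$, $\|v\|_{(2)}<\infty$, $v\le0$ and $v(T)=0$. It\^o's formula for $e^{2\lambda(t-T)}v(t,X_t)$ under $\mu^*$ gives
\begin{equation}\label{eq:sign}
I_{x_0}(\cL^{\mu^*}v)=-e^{-2\lambda T}\int_{\R^n}e^{-|x-x_0|}v(0,x)\,dx-2\lambda I_{x_0}(v)\ge0 .
\end{equation}

\emph{Step 2: the gradient points toward the equilibrium.} Let $\Delta_k=\tilde r_k-\tilde r^*$. Write $V_k-V^*=v^-+v^\circ$, where both parts vanish at $T$ and
\[
\cL^{\mu_k}v^-+A^*(\cdot,\mu_k)=0,\qquad\cL^{\mu_k}v^\circ+\Delta_k(\cdot,\mu_k)=0 .
\]
These are classical solutions by (F1). We have $-C|\delta_k|\le A^*(\cdot,\mu_k)\le0$, so $v^-\le0$. By Lemma \ref{lem:energy},
\begin{equation}\label{eq:v}
\nl{v^-}_{2,\lambda}\le C\nl{\delta_k}_\lambda,\qquad\nl{v^\circ}_{2,\lambda}\le Cd_k .
\end{equation}
With $\lambda=\lambda_0$, this proves the last assertion of the theorem.

Next we use the identity
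\[
A_k(\cdot,a)=A^*(\cdot,a)+\cL^av^-+\big[\cL^av^\circ+\Delta_k(\cdot,a)\big].
\]
Differentiating it in $a$ and using \eqref{eq:v}, we get
\begin{equation}\label{eq:lip}
\nl{\Gamma_k-\Gamma^*}_\lambda\le C(\nl{\delta_k}_\lambda+d_k+\varepsilon_k).
\end{equation}
The bracket in the identity vanishes at $a=\mu_k$. It is Lipschitz in $a$ with constant $N_k=C(|Dv^\circ|+|D^2v^\circ|+|q_k-q^*|)$, and $\nl{N_k}_\lambda\le Cd_k$. Since $A^*(\cdot,\mu^*)=0$,
\[
A_k(\cdot,\mu^*)\ge\cL^{\mu^*}v^--N_k|\delta_k| .
\]
On the other hand, $A_k(\cdot,\mu_k)=0$ and $A_k+\kappa|a|^2$ is concave in $a$. Therefore
\[
A_k(\cdot,\mu^*)\le-\partial_aA_k(\cdot,\mu_k)\cdot\delta_k-\kappa|\delta_k|^2 .
\]
Combine the last two inequalities and use \eqref{eq:sign} and \eqref{eq:equiv}:
\begin{equation}\label{eq:mono}
I_{x_0}\big(\Gamma_k\cdot\delta_k+\kappa|\delta_k|^2\big)\le C\nl{\delta_k}_\lambda(d_k+\varepsilon_k).
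\end{equation}

\emph{Step 3: the actor.} Since $\mu^*$ maximizes $A^*$ over $\cA$, we have $\Gamma^*\cdot\delta_k\le0$. Thus
\[
E_k:=|\delta_k|^2-2\eta\,\Gamma^*\cdot\delta_k\ge|\delta_k|^2 .
\]
Let $h_k=\delta_k+\eta(\Gamma_k-\Gamma^*)$. The projection satisfies $(\delta_k+\eta\Gamma_k-\delta_{k+1})\cdot\delta_{k+1}\ge0$, which gives
\[
E_{k+1}\le2h_k\cdot\delta_{k+1}-|\delta_{k+1}|^2\le|h_k|^2 .
\]
We have both
\[
|h_k|^2=E_k+2\eta\,\Gamma_k\cdot\delta_k+\eta^2|\Gamma_k-\Gamma^*|^2\quad\text{and}\quad|h_k|^2\le2|\delta_k|^2+2\eta^2|\Gamma_k-\Gamma^*|^2 .
\]
Assume $\kappa\eta\le1$, and average these with weights $1-\vartheta$ and $\vartheta=\kappa\eta/2$. Since $2\vartheta\le2(1-\vartheta)\kappa\eta$,
\[
E_{k+1}\le(1-\vartheta)E_k+2(1-\vartheta)\eta\big(\Gamma_k\cdot\delta_k+\kappa|\delta_k|^2\big)+2\eta^2|\Gamma_k-\Gamma^*|^2 .
\]
Let $\cE_k=\sup_{x_0}I_{x_0}(E_k)$, so that $\nl{\delta_k}_\lambda^2\le C\cE_k$. By \eqref{eq:lip} and \eqref{eq:mono},
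\[
\cE_{k+1}\le(1-\kappa\eta/2)\cE_k+C\eta\sqrt{\cE_k}\,(d_k+\varepsilon_k)+C\eta^2(\cE_k+d_k^2+\varepsilon_k^2).
\]
By Young's inequality there are $\eta_0\le1/\kappa$ and $C_2$, independent of $\lambda$, such that for $\eta\le\eta_0$,
\begin{equation}\label{eq:actor}
\cE_{k+1}\le(1-\kappa\eta/4)\cE_k+C_2\eta(d_k^2+\varepsilon_k^2).
\end{equation}

\emph{Step 4: the critic.} Convexity and Lemma \ref{lem:second}(ii) give
\[
d_{k+1}^2\le(1-\tau)d_k^2+C_3\tau\lambda^{-1}\cE_{k+1}.
\]
Fix $\lambda\ge\lambda_0$ with $4C_2C_3/\lambda\le\kappa/8$. Put $M=4C_2\eta/\tau$ and $Z_k=\cE_k+Md_k^2$. By \eqref{eq:actor},
\begin{align*}
Z_{k+1}&\le(1+\kappa\eta/8)\cE_{k+1}+M(1-\tau)d_k^2\\
&\le(1-\kappa\eta/8)\cE_k+M(1-\tau/2)d_k^2+2C_2\eta\varepsilon_k^2\le\varrho Z_k+2C_2\eta\varepsilon_k^2 .
\end{align*}
Since $\cA$ is bounded, Lemma \ref{lem:second}(i) gives $Z_0\le C(1+\eta/\tau)$. Iterating the last inequality completes the proof.
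\end{proof}

\section{Financial Application and Sharpness}\label{sec:ex}
\subsection{Mean-Variance Portfolio Selection with Stochastic Factors}
We consider a constrained version of the problem of \cite{BC}. The state is $(X^1,Y)\in\R\times\R^{n-1}$, where $X^1$ is wealth in units of time-$T$ money, $Y$ is a vector of factors, and $a\in\cA$ is the portfolio:
\[
dX^1=a\cdot b_S\,dt+(\sigma_S^\top a+\sigma_0)\cdot dW,\qquad dY=b_Y\,dt+\sigma_Y\,dW .
\]
All coefficients are bounded Lipschitz functions of $(t,Y)$, and $\sigma_0$ describes income risk. We assume $\sigma_S\sigma_S^\top\ge\nu I$, and $\Sigma\ge\nu I$ for all $a\in\cA$. The criterion is $\Ex[X_T^1]-\frac\gamma2\operatorname{Var}(X_T^1)$ with $\gamma>0$. It corresponds to
\[
r=0,\qquad F=x_1-\tfrac\gamma2x_1^2,\qquad G=\tfrac\gamma2z_1^2,\qquad\Phi=x_1 .
\]
Taking $n=1$, $\sigma_0=0$ and $\cA\subset(0,\infty)$ gives the model of Section 6.1 of \cite{GHY} with position limits.

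Assumption \ref{ass:data} holds. Assumptions \ref{ass:gap} and \ref{ass:affine} do not, because $H$ is strictly convex in $a$ for some $\xi$. Theorem \ref{thm:main} applies nevertheless.

\begin{proposition}\label{prop:MV}
This model has a nondegenerate fixed point $\mu^*$, which does not depend on wealth. Hence \eqref{eq:iter} converges to the equilibrium $\mu^*$ at the rate $C^k/\sqrt{k!}$ from every initial policy, including those that depend on wealth.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the set of policies that do not depend on $x_1$, and let $\mu\in\mathcal P$. Here $q[\mu]=(0,0,\gamma\,Dg_1Dg_1^\top)$. By uniqueness and translation invariance, $g_1-x_1$ does not depend on $x_1$, and then neither does $V^{q[\mu]}-x_1$. Up to terms free of $a$,
\begin{equation}\label{eq:MVA}
A^{q[\mu]}=a\cdot b_S-\tfrac\gamma2\big|\sigma_S^\top a+\sigma_0+\sigma_Y^\top\partial_Yg_1\big|^2 .
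\end{equation}
So $q[\mu]$ is $(\gamma\nu/2)$-nondegenerate and its best response lies in $\mathcal P$. Apply Proposition \ref{prop:exist}(ii) and Theorem \ref{thm:main}.
\end{proof}

\subsection{Optimality of the Rate}
Specialize to $n=2$, $\gamma=1$, $\cA=[0,2]$ and
\begin{equation}\label{eq:ex}
dX^1=a\,dt+a\,dW^1+dW^2,\qquad dY=dW^1 .
\end{equation}
Then $\det\Sigma=1$, so $\Sigma$ is uniformly elliptic. By \eqref{eq:MVA}, the best response to $g_1=x_1+u(t,x_2)$ is $\Pi(1-\partial_2u)$. A policy $\mu(t,x_2)$ produces $u=\Ex_{t,x}\int_t^T\mu(\ell,Y_\ell)\,d\ell$. Hence $\mu^*\equiv1$.

\begin{proposition}\label{prop:sharp}
In the model \eqref{eq:ex} there are a smooth policy $\mu_0$ and $c>0$ such that $\nl{\mu_k-\mu^*}_0\ge c^k/\sqrt{k!}$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Put
\[
\phi(t,x_2)=\sum_{j\ge1}e^{-j^2(T-t+1)/2}\cos(jx_2),\qquad\epsilon=\Big(\sum_{j\ge1}e^{jT-j^2/2}\Big)^{-1},\qquad\mu_0=1+\epsilon\phi .
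\]
Each process $\partial_2^k\phi(\ell,Y_\ell)$ is a martingale. By induction,
\[
\mu_k=1+\epsilon\,\frac{(T-t)^k}{k!}\,(-\partial_2)^k\phi .
\]
The projection does not alter this formula, since $(jT)^k/k!\le e^{jT}$ shows that the right side lies in $[0,2]$.

Cover $[0,1]\times[0,2\pi]$ by finitely many unit balls, apply Parseval's identity, and keep only the frequency $j=\lceil\sqrt k\,\rceil$. Since $k\le j^2\le4k$, there is $c_0>0$ with
\[
\nl{\mu_k-1}_0^2\ge c_0\,\frac{T^{2k+1}}{2k+1}\,\frac{k^k}{(k!)^2}\,e^{-4k(T+1)} .
\]
The claim follows from $k^k\ge k!$.
\end{proof}

In particular, the rate $C^k/k!$ of \cite{LMW} for initial-time dependence does not carry over to nonlinear expectations.

\begin{remark}\label{rem:fail}
In the model \eqref{eq:ex}, take $f=0$ and $g=(x_1+j^{-5/2}\sin(jx_2),x_2)$. As $j\to\infty$, $\|g-x\|_{(2)}\to0$. The best response is $1-j^{-3/2}\cos(jx_2)$, whose second derivative has size $j^{1/2}$. Thus both the uniform bound and the Lipschitz estimate in Assumption 4.1(iii) of \cite{GHY} fail in a model covered by Theorem \ref{thm:main}.
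\end{remark}

\subsection{Cycling at a Degenerate Equilibrium}
The exponent two in the definition of nondegeneracy cannot be raised. The example is modeled on M\"uller's example of divergent Picard iterates \citep{Muller}.

\begin{proposition}
For every $p>2$ there is a model that satisfies Assumption \ref{ass:data} and has an equilibrium fixed point with $A^*=-|a-\mu^*|^p/p$, but in which \eqref{eq:iter} has a cycle of period two with unique best responses.
\end{proposition}

\begin{proof}
Let $n=T=1$, $\cA=[-1,1]$, $dX=a\,dt+dW$, $r=-|a|^p/p$ and $F=0$. Let $G(y,z)=\chi(z-y)$, where $\chi\in C_c^\infty(\R)$ and $\chi(v)=-v^2/2$ for $|v|\le1$.

For a policy $\mu(t)$ put $m(t)=\int_t^1\mu(\ell)\,d\ell\in[-1,1]$. Then $g^\mu=x+m$, and \eqref{eq:q} gives $q[\mu]=(0,m,0)$. Hence $V^{q[\mu]}$ does not depend on $x$. The unique best response maximizes $-|a|^p/p-am$ and equals $-\operatorname{sgn}(m)|m|^{1/(p-1)}$. So $\mu^*\equiv0$ is a fixed point with $A^*=-|a|^p/p$, and it is an equilibrium by Proposition \ref{prop:exist}(i).

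For $\mu_0(t)=\big(\frac{p-2}{p-1}(1-t)\big)^{1/(p-2)}$ we have $m=\mu_0^{p-1}$. Therefore $\mu_k=(-1)^k\mu_0$.
\end{proof}

\begin{thebibliography}{99}
{\small
\bibitem[Aronson and Serrin(1967)]{AS} Aronson, D. G. and Serrin, J. (1967). Local behavior of solutions of quasilinear parabolic equations. {\it Archive for Rational Mechanics and Analysis}, {\bf 25}: 81--122.

\bibitem[Basak and Chabakauri(2010)]{BC} Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. {\it Review of Financial Studies}, {\bf 23}(8): 2970--3016.

\bibitem[Bj{\"o}rk et al.(2017)]{BKM} Bj{\"o}rk, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. {\it Finance and Stochastics}, {\bf 21}(2): 331--360.

\bibitem[Dong and Kim(2015)]{DK} Dong, H. and Kim, S. (2015). Partial Schauder estimates for second-order elliptic and parabolic equations: a revisit. arXiv:1502.00886.

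\bibitem[Guo et al.(2026)]{GHY} Guo, X., Huang, Y. and Yu, X. (2026). Deterministic policy gradient for learning equilibrium in time-inconsistent control problems. arXiv:2606.11798.

\bibitem[Huang et al.(2026)]{HYZ} Huang, Y.-J., Yu, X. and Zhang, K. (2026). Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145.

\bibitem[Kruzhkov(1967)]{Kruzhkov} Kruzhkov, S. N. (1967). Nonlinear parabolic equations with two independent variables. {\it Trudy Moskovskogo Matematicheskogo Obshchestva}, {\bf 16}: 329--346.

\bibitem[Ladyzhenskaya et al.(1968)]{LSU} Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). {\it Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

\bibitem[Lan(2023)]{Lan} Lan, G. (2023). Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. {\it Mathematical Programming}, {\bf 198}: 1059--1106.

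\bibitem[Lei and Pun(2023)]{LP} Lei, Q. and Pun, C. S. (2023). On the well-posedness of Hamilton-Jacobi-Bellman equations of the equilibrium type. arXiv:2307.01986.

\bibitem[Lieberman(1996)]{Lieberman} Lieberman, G. M. (1996). {\it Second Order Parabolic Differential Equations}. World Scientific.

\bibitem[L{\"u} et al.(2026)]{LMW} L{\"u}, Q., Ma, B. and Wang, H. (2026). Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.

\bibitem[Menozzi et al.(2021)]{MPZ} Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. {\it Journal of Differential Equations}, {\bf 272}: 330--369.

\bibitem[M{\"u}ller(1927)]{Muller} M{\"u}ller, M. (1927). {\"U}ber das Fundamentaltheorem in der Theorie der gew{\"o}hnlichen Differentialgleichungen. {\it Mathematische Zeitschrift}, {\bf 26}: 619--645.

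\bibitem[Reisinger et al.(2023)]{RSZ} Reisinger, C., Stockinger, W. and Zhang, Y. (2023). Linear convergence of a policy gradient method for some finite horizon continuous time control problems. {\it SIAM Journal on Control and Optimization}, {\bf 61}(6): 3526--3558.

\bibitem[Safonov(1988)]{Safonov} Safonov, M. V. (1988). Unimprovability of estimates of H{\"o}lder constants for solutions of linear elliptic equations with measurable coefficients. {\it Mathematics of the USSR-Sbornik}, {\bf 60}(1): 269--281.

\bibitem[Sethi and \v{S}i\v{s}ka(2025)]{SS} Sethi, D. and \v{S}i\v{s}ka, D. (2025). Mirror descent for constrained stochastic control problems. arXiv:2506.02564.

\bibitem[Stroock and Varadhan(1979)]{SV} Stroock, D. W. and Varadhan, S. R. S. (1979). {\it Multidimensional Diffusion Processes}. Springer.

\bibitem[Strotz(1955)]{Strotz} Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. {\it Review of Economic Studies}, {\bf 23}(3): 165--180.

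\bibitem[Wang(1992)]{Wang} Wang, L. (1992). On the regularity theory of fully nonlinear parabolic equations: II. {\it Communications on Pure and Applied Mathematics}, {\bf 45}(2): 141--178.

\bibitem[Yong(2012)]{Yong} Yong, J. (2012). Time-inconsistent optimal control problems and the equilibrium HJB equation. {\it Mathematical Control and Related Fields}, {\bf 2}(3): 271--329.

\bibitem[Zhang(2026)]{Zhang} Zhang, K. (2026). A model-free reinforcement learning algorithm for exploratory time-inconsistent stochastic control problems. arXiv:2612.06995.

\bibitem[Zhou and Lu(2025)]{ZL} Zhou, M. and Lu, J. (2025). A policy gradient framework for stochastic optimal control problems with global convergence guarantee. {\it SIAM Journal on Control and Optimization}, {\bf 63}(4): 2605--2631.
}
\end{thebibliography}
\end{document}
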